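# Indistinguishability Reduces to Symmetry under Generic Additive Noise, for Analytic Systems Whose Sensor Has No Invariant Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process noise preserves the classes of indistinguishability of a linear system, but can change those of a nonlinear one. We ask what they change into. We consider analytic systems of any order, with nondegenerate additive white noise on the highest derivative. The sensor may be scalar, but must not be constant along any direction of the configuration space. For noise covariances outside a proper algebraic set and all but countably many intensities, we show that two compactly supported initial distributions have the same output law if, and only if, they agree modulo a discrete group of rigid symmetries of the drift and sensor. For polynomial sensors, arbitrary distributions are allowed and only finitely many intensities are excluded. Outputs are observed in continuous time or, for a given pair of distributions, on a sufficiently fine grid with Gaussian measurement noise. Counterexamples show that both genericity conditions are needed. For the Duffing oscillator with energy output, every nondegenerate additive white noise reduces the classes to the pairs $\{x,-x\}$.

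## I. Introduction

Two initializations of a stochastic system are *distributionally indistinguishable* when they produce the same output law. Massiani, Buisson-Fenet, Solowjow, Di Meglio, and Trimpe [1] study this notion and propose a statistical test for it. For linear systems, they find that the noisy and nominal systems have the same classes of indistinguishability. For a Duffing oscillator whose energy is measured, their test returns energy levels at low noise and deformed curves at high noise.

This raises a question: *what are the exact classes of the noisy system?* The experiment suggests a continuous deformation of the nominal ones. We show that they instead collapse to orbits of a discrete symmetry group, for generic additive noise and every analytic system whose sensor has no invariant direction.

The proof has two parts. First, for every such sensor and a generic covariance, iterated quadratic variations of the output provide local coordinates (Theorem 1). Second, the drift removes whatever ambiguity is not also one of its own symmetries, except at countably many noise intensities (Theorem 2). The second part applies to compactly supported initial distributions, and to all distributions if the sensor has finitely many symmetries.

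As a consequence, a conclusion drawn for linear systems in [1, Theorem 2] holds generically for polynomial sensors without invariant directions: if all states are distinguishable, then so are all distributions. Outside the generic case, this implication can fail for a one-dimensional analytic system.

### A. Related Work

*1) Stochastic Observability:* Van Handel [2] defines observability as injectivity of the map from initial to output laws and relates it to filter stability. He notes that it is hard to verify beyond linear models, finite state spaces, and invertible sensors [2, Remark 1.3]. Kim and Mehta [3] give a dual characterization. Powel and Morgansen [4] show through examples that process noise can improve observability, and note that symmetries limit this effect. We identify systems for which symmetry is the only limit.

*2) Noiseless Observations of Diffusions:* It is classical that the quadratic variation of a noiseless output is a further measurement [5]; see [6] for quadratic functionals of Brownian motion. The closest work is that of Crisan and Clark [7]. They relate pathwise identification of a diffusion to an asymmetry property of the sensor, which for analytic sensors means that no nontrivial isometry preserves it. Our Lemmas 3 and 4 follow this circle of ideas, and Corollary 1(iii) overlaps with that work. To our knowledge, the generic rank theorem and the classification for sensors with symmetries are new. Unlike generic observability theorems such as [8], our results perturb neither the sensor nor the drift.

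*3) Riemannian Foliations:* Algebras closed under inner products of gradients arise in the study of equidistant foliations [9]. We borrow Radeschi's Clifford construction [10] for one counterexample. Another uses the drift of Beneš [11].

### B. Notations

Analytic means real analytic on the whole space. The derivative along a vector $v$ is $\partial_v$. For a symmetric matrix $S$, we write $\Gamma_S(u,w)=\nabla u^\top S\,\nabla w$. Countable includes finite.

## II. Distinguishability and Symmetry

We first define the systems and connect continuous-time outputs to the sampled ones of [1]. We then introduce the symmetry groups.

### A. Distributional Distinguishability

Let $d,r\ge1$ and $\mathbb X=(\mathbb R^d)^r$. The state $X=(X^0,\dots,X^{r-1})$ consists of a configuration $Q=X^0$ and its derivatives:

$$
\begin{aligned}
dX^i_t&=X^{i+1}_t\,dt\qquad(0\le i<r-1),\\
dX^{r-1}_t&=f(X_t)\,dt+\sigma\,\Sigma^{1/2}dW_t,\\
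\hat Y_t&=h(Q_t)\in\mathbb R^m.
\end{aligned}\tag{1}
$$

Here $W$ is a standard Brownian motion independent of $X_0$, the *covariance* $\Sigma$ is positive definite, and $\sigma>0$ is the *intensity*. For $r=1$, this is a general system with nondegenerate additive noise. For $r=2$, it is a mechanical system with random forces and a position sensor.

**Assumption 1.** The maps $f$ and $h$ are analytic, and solutions of (1) do not explode for the noise under consideration.

This assumption holds throughout. Fix any horizon $\tau>0$. We write $\mu\sim\nu$ if the law of $(\hat Y_t)_{t\le\tau}$ is the same for the initial distributions $\mu$ and $\nu$. States are identified with Dirac measures.

**Lemma 1.** Let $Y_k=\hat Y_{k\tau/T}+\epsilon_k$ for $k=0,\dots,T$, with i.i.d. Gaussian $\epsilon_k$ independent of $X$. If $\mu\sim\nu$, the laws of $(Y_0,\dots,Y_T)$ agree for every $T$. Otherwise, they differ for all sufficiently large $T$.

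*Proof.* The first claim is immediate. Suppose that the sampled laws agree for infinitely many $T$. Gaussian characteristic functions do not vanish, so the laws of the noiseless samples agree for these $T$. Their linear interpolations converge uniformly to $\hat Y$, whence $\mu\sim\nu$. ∎

### B. Rigid Symmetries

The symmetry group of the sensor is

$$G_h=\{g:q\mapsto Rq+c\ \mid\ R\Sigma R^\top=\Sigma,\ h\circ g=h\}.$$

It acts on states by $g\cdot x=(Rx^0+c,Rx^1,\dots,Rx^{r-1})$. If $X$ solves (1), then $g^{-1}\cdot X$ has the same output and solves (1), for another Brownian motion, with the drift

$$f_g(x)=R^{-1}f(g\cdot x).$$

The symmetry group of the system is $G=\{g\in G_h: f_g=f\}$. The distinct drifts $f_g$ correspond to the cosets $Gg$, and we denote their number by $N\le\infty$. None of these objects depends on $\sigma$.

States in one $G$-orbit are indistinguishable, with or without noise. Our goal is the converse.

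## III. Revealing Covariances

Let $\mathcal A_S$ be the smallest unital algebra that contains the components of $h$ and is closed under $\Gamma_S$. By the Leibniz rule, it is generated by the countably many *iterated brackets* $h_a$, $\Gamma_S(h_a,h_b)$, $\Gamma_S(h_a,\Gamma_S(h_b,h_c))$, and so on.

**Definition 1.** A symmetric matrix $S$ *resolves* a subspace $U\subset\mathbb R^d$ if, at some point, the differentials of $\mathcal A_S$ restricted to $U$ span $U^*$. It is *revealing* if it resolves $\mathbb R^d$.

**Assumption 2.** There is no $v\ne0$ with $\partial_vh\equiv0$.

This holds, for instance, whenever $h$ has a nonempty bounded level set. It is necessary for revealing matrices to exist, since $\partial_vh\equiv0$ implies that $\partial_v$ annihilates $\mathcal A_S$. We show that it is also sufficient, by adding noise one direction at a time.

### A. Ordering the Directions

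**Lemma 2.** Under Assumption 2, there are linear coordinates on $\mathbb R^d$ with the following property. For $1\le k<d$, write $q=(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$. Then, for some $y$, the functions of $z$

$$\partial_ih\quad(i\le k+1),\qquad z_j\,\partial_ih\quad(i<j\le k)\tag{2}$$

are linearly independent over $\mathbb R$.

*Proof.* We successively choose vectors $e_k$ and linear forms $\xi_k$. With $U_k=\operatorname{span}(e_1,\dots,e_k)$, they will satisfy $\xi_k(U_{k-1})=0$ and $\xi_k(e_k)=1$. Write $p_v=\partial_vh$ and $p_i=p_{e_i}$. Let $\mathbb K_k$ be the fraction field of the analytic functions that are constant along $U_k$. Define

$$B_k=\{p_i:i\le k\}\cup\{\xi_jp_i:i<j\le k\},\qquad M_k=\operatorname{span}_{\mathbb K_k}B_k\subset\mathbb K_0^m.$$

Let $L_k$ be the real span of the functions $(c+\ell)p_i$, where $i\le k$, $c\in\mathbb R$, and $\ell$ is a linear form vanishing on $U_i$. We maintain three properties:

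- $(a_k)$ The family $B_k$ is independent over $\mathbb K_k$.
- $(b_k)$ If $p_v\in L_k$, then $v\in U_k$.
- $(c_k)$ If $k<d$, some $p_v$ lies outside $M_k$.

For $k=0$, they follow from Assumption 2. Assume them for some $k<d$.

*Candidates for $e_{k+1}$.* By $(c_k)$, there is a $\mathbb K_k$-linear map $\theta:\mathbb K_0^m\to\mathbb K_k$ vanishing on $M_k$ such that the $s_v=\theta(p_v)$ are not all zero. Let $\mathbb F\subset\mathbb K_k$ be the field of rational functions constant along $U_k$. Choose an $\mathbb F$-linear map $\psi:\mathbb K_k\to\mathbb F$ such that the $\psi(s_v)$ are not all zero.

The degree of a rational function is that of its numerator minus that of its denominator, with $\deg0=-\infty$. Since $\psi(s_v)$ is linear in $v$, its degree has a maximum, attained exactly on the complement $\Omega$ of a proper subspace. For $e\in\Omega$ we have $s_e\ne0$, so $p_e\notin M_k$ and $e\notin U_k$. We show that every choice $e_{k+1}=e\in\Omega$ gives $(a_{k+1})$ and $(b_{k+1})$, and that some choice gives $(c_{k+1})$.

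*Property $(a_{k+1})$.* A relation in $B_{k+1}$ over $\mathbb K_{k+1}$ is a relation in the $\mathbb K_k$-independent family $B_k\cup\{p_e\}$, so all coefficients in the latter vanish. For $i\le k$, the coefficient of $p_i$ is $\alpha_i+\beta_i\xi_{k+1}$ with $\alpha_i,\beta_i\in\mathbb K_{k+1}$. Applying $\partial_e$ gives $\beta_i=0$, and then $\alpha_i=0$.

*Property $(b_{k+1})$.* Suppose $p_v-(c+\ell)p_e\in L_k$, with $\ell(U_{k+1})=0$. Since $L_k\subset M_k$, applying $\psi\circ\theta$ gives $\psi(s_v)=(c+\ell)\psi(s_e)$. Maximality of the degree forces $\ell=0$. Then $p_{v-ce}\in L_k$, and $(b_k)$ gives $v\in U_{k+1}$.

*Property $(c_{k+1})$.* Suppose that $k+1<d$ and that the property fails for every $e\in\Omega$. For all $v$ and all $e\in\Omega$, we can then write

$$p_v=\gamma p_e+\sum_{i\le k}(\alpha_i+\beta_i\xi_{k+1})p_i+\sum_{i<j\le k}\alpha_{ij}\xi_jp_i,\tag{3}$$

where $\gamma,\alpha_i,\beta_i,\alpha_{ij}\in\mathbb K_k$ are annihilated by $\partial_e$. Applying $\theta$ gives $\gamma=s_v/s_e$.

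Fix $e^\circ\in\Omega$. The function $s_v/s_{e^\circ}=(s_v/s_e)/(s_{e^\circ}/s_e)$ is annihilated by every $\partial_e$ with $e\in\Omega$. It is therefore a real constant, which depends linearly on $v$. Since $d-1>k$, there is a vector $v\notin U_k$ with $s_v=0$.

For this $v$, we have $\gamma=0$, so (3) is the expansion of $p_v$ in $B_k$. By $(a_k)$, this expansion does not depend on $e$. The coefficient of $\xi_jp_i$ is thus annihilated by all $\partial_e$, $e\in\Omega$, and is constant. The coefficient of $p_i$ is annihilated by all $\partial_e^2$, so it is affine; it is also constant along $U_k$. Hence $p_v\in L_k$, contradicting $(b_k)$.

*Conclusion.* Take the coordinates $q_j$ dual to $e_1,\dots,e_d$. By construction, $B_k\cup\{p_{k+1}\}$ is independent over $\mathbb K_k$. Since $\xi_j-q_j$ is a combination of the $q_l$ with $l>j$, a triangular change shows that (2) is also independent over $\mathbb K_k$.

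The $L^2$ Gram matrix of (2) on the unit $z$-ball is analytic in $y$. If it were singular for every $y$, it would have a nonzero null vector over $\mathbb K_k$. Clearing denominators, we would obtain a relation in (2) on that ball, and hence everywhere by analyticity. ∎

### B. Generic Covariances Are Revealing

**Theorem 1.** Under Assumption 2, the non-revealing matrices form a proper algebraic subset of the symmetric $d\times d$ matrices.

*Proof.* At a fixed point, each Jacobian minor of the iterated brackets is a polynomial in $S$. The matrices that fail to resolve a given subspace therefore form an algebraic set. It suffices to find one revealing matrix, and we may do so in the coordinates of Lemma 2.

Let $\mathcal S_k$ consist of the symmetric matrices that vanish outside their leading $k\times k$ block, which we identify with that block. We show by induction on $k<d$ that some element of $\mathcal S_k$ resolves $U_{k+1}$. For $k=0$, this says that $\partial_1h\not\equiv0$.

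Let $k\ge1$. By induction, all elements of $\mathcal S_k$ outside a proper algebraic subset resolve $U_k$. For a positive definite block $S$, consider the family

$$\partial_ih\quad(i\le k+1),\qquad (S^{-1}z)_j\,\partial_ih-(S^{-1}z)_i\,\partial_jh\quad(i<j\le k).\tag{4}$$

Take $S=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$ and multiply the $(i,j)$ member by $\varepsilon^j$. It becomes $z_j\partial_ih-\varepsilon^{j-i}z_i\partial_jh$, so the family tends to (2) as $\varepsilon\to0$. At the value of $y$ given by Lemma 2, the Gram determinant of (4) is thus nonzero for a nonempty open set of positive definite $S$.

Choose such an $S$ that also resolves $U_k$. By analyticity, (4) is independent as a family of functions of $z$ for a dense set of $y$.

Suppose that $S$ does not resolve $U_{k+1}$. Pick $u_1,\dots,u_k\in\mathcal A_S$ whose $z$-Jacobian is invertible on a product of balls. There, a unique analytic vector field

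$$V=\partial_{k+1}+\sum_{i\le k}K_i\,\partial_i$$

annihilates all the $u_a$. It annihilates all of $\mathcal A_S$, since otherwise $S$ would resolve $U_{k+1}$. With $J=\partial K/\partial z$, we obtain

$$0=V\Gamma_S(u_a,u_b)-\Gamma_S(Vu_a,u_b)-\Gamma_S(u_a,Vu_b)=-\nabla_zu_a^\top(JS+SJ^\top)\nabla_zu_b .$$

Hence $JS+SJ^\top=0$. This is the Killing equation of the flat metric $S^{-1}$. For each fixed $y$, it gives $K=c+\Lambda S^{-1}z$, with $c$ constant and $\Lambda$ constant and skew-symmetric.

The identity $Vh=0$ is then a linear relation in (4) in which $\partial_{k+1}h$ has coefficient one. It extends to all $z$ by analyticity and holds for an open set of $y$, a contradiction. The case $k=d-1$ proves the theorem. ∎

The exceptional set depends only on the sensor, so one revealing covariance serves every drift and every order $r$.

## IV. The Classes of Indistinguishability

Throughout this section, $\Sigma$ is revealing. After a linear change of coordinates, $\Sigma=I$, and we drop it from the notation. We first recover the configuration modulo $G_h$, and then use the drift to pass from $G_h$ to $G$.

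### A. What the Sensor Determines

Choose $u_1,\dots,u_d\in\mathcal A$ such that the matrix $C=(\Gamma(u_i,u_j))$ has determinant $\delta\not\equiv0$. Note that $\delta\in\mathcal A$, and that every element of $\mathcal A$ is $G_h$-invariant.

**Lemma 3.** The group $G_h$ is discrete. If $\delta(a)\ne0$ and $w(a)=w(b)$ for all $w\in\mathcal A$, then $b\in G_ha$.

*Proof.* Near a point $a$ with $\delta(a)\neq0$, the invariant map $u=(u_1,\dots,u_d)$ is injective. An element of $G_h$ close to the identity therefore fixes a neighborhood of $a$ pointwise, and is the identity. This proves discreteness.

For the second claim, $\delta(b)=\delta(a)\ne0$, so $u$ is a chart at both points. In either chart,

$$\frac{\partial w}{\partial u_i}=\sum_j(C^{-1})_{ij}\,\Gamma(u_j,w).$$

These derivations preserve $\mathcal A[1/\delta]$, whose elements take equal values at $a$ and $b$. Every $w\in\mathcal A$ thus has the same Taylor series in both charts.

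The local map $g$ defined by $u\circ g=u$ and $g(a)=b$ consequently preserves $h$ and $C$. Since $C$ is the inverse of the Euclidean metric in these charts, $g$ is a local isometry, and hence the restriction of an affine one. Analytic continuation gives $h\circ g=h$ everywhere. ∎

As a discrete group of Euclidean isometries, $G_h$ is countable and acts properly discontinuously. Let $\pi:\mathbb R^d\to\mathbb R^d/G_h$ be the projection to the quotient metric space.

Let $\mathbb P^f_x$ be the law of (1) started at $x$. Without explosion, Girsanov's theorem and localization show that $\mathbb P^f_x$ has the density process

$$Z^f_t=\exp\Big(\sigma^{-2}\int_0^tf(X_s)\cdot dX^{r-1}_s-\tfrac12\sigma^{-2}\int_0^t|f(X_s)|^2ds\Big)\tag{5}$$

with respect to $\mathbb P^0_x$. Under $\mathbb P^0_x$, the state $X_t$ is a nondegenerate Gaussian for $t>0$. Hence $X_t$ has a Lebesgue density for $t>0$, whatever the drift and initial distribution.

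**Lemma 4.** If $\mu\sim\nu$, then $(\pi(Q_t))_{t\le\tau}$ has the same law under $\mu$ and $\nu$.

*Proof.* Work with the initial distribution $(\mu+\nu)/2$, so that almost sure identities hold under both $\mu$ and $\nu$. Call $w$ *recoverable* if the process $w(Q)$ is almost surely a Borel function of the output path.

The $(r-1)$-th time derivative of $w(Q_t)$ is a continuous semimartingale with martingale part $\sigma\int\nabla w(Q)\cdot dW$. For two functions $w$ and $w'$, these semimartingales have covariation

$$\sigma^2\int_0^t\Gamma(w,w')(Q_s)\,ds.$$

Covariations are limits in probability of sums of products of increments, and the integrand is continuous. Thus $\Gamma(w,w')$ is recoverable whenever $w$ and $w'$ are. By induction, all iterated brackets are recoverable.

By Lemma 3, the iterated brackets define a continuous injection of the $\sigma$-compact set $\pi(\{\delta\ne0\})$ into $\mathbb R^{\mathbb N}$. Its inverse is Borel. For each $t>0$, we have $\delta(Q_t)\ne0$ almost surely, so $\pi(Q_t)$ is a Borel function of the output path. Finite-dimensional laws at positive times therefore agree, and path continuity concludes. ∎

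### B. What the Drift Adds

Consider a finite family $f_1,\dots,f_n$ of distinct drifts among the $f_g$. By analyticity, there are $x^*$ and $v$ for which the numbers $v\cdot f_j(x^*)$ are distinct. Define

$$D_j\varphi=\sigma^2\,v\cdot\nabla_{x^{r-1}}\varphi+(v\cdot f_j)\varphi,\qquad \Delta(\sigma,x)=\det\big(D_j^k1(x)\big)_{0\le k<n,\ 1\le j\le n}.$$

For $k\ge1$, the function $D_j^k1$ is a polynomial in $\sigma^2$ of degree at most $k-1$, with constant term $(v\cdot f_j)^k$. Thus $\Delta(\sigma,x^*)$ has degree at most $(n-1)(n-2)/2$ in $\sigma^2$. Its constant term is a nonzero Vandermonde determinant.

We define the set $E$ of *exceptional intensities* as follows. If $N<\infty$, it is the set of positive roots of $\Delta(\cdot,x^*)$ for the full family of $N$ drifts. If $N=\infty$, it is the union of these root sets over all finite families, which is countable.

**Lemma 5.** Let $\sigma\notin E$. Let $\alpha,\beta$ be finite, absolutely continuous measures on $\mathbb X$ that induce the same measure for $(\pi(Q_t))_{t\le\tau'}$, for some $\tau'>0$. Assume that $N<\infty$, or that their configuration marginals have bounded support. Then $\alpha$ and $\beta$ agree on $G$-invariant Borel sets.

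*Proof.* Let $\rho$ be the density of $\alpha-\beta$. Let $O\subset\mathbb R^d$ be an open ball such that the sets $g\overline O$, $g\in G_h$, are pairwise disjoint. Put $\hat O=O\times(\mathbb R^d)^{r-1}$. For each coset $Gg_j$, with drift $f_j$, define the integrable function

$$m_j(x)=\sum_{g\in Gg_j}\rho(g\cdot x),\qquad x\in\hat O.$$

If $N<\infty$, we keep all the cosets. Otherwise, proper discontinuity leaves only finitely many nonzero $m_j$, and we keep a finite family containing them.

Let $\zeta$ be the minimum of $\tau'$ and the exit time of $\pi(Q)$ from $\pi(O)$. When $Q_0\in gO$, the stopped path $g^{-1}\cdot X_{\cdot\wedge\zeta}$ is obtained by lifting $\pi(Q)$ to $\overline O$ and differentiating. This rule does not depend on $g$. The hypothesis therefore gives

$$\sum_j\int_{\hat O}m_j(x)\,\mathbb P^{f_j}_x\,dx=0$$

as a signed measure on stopped paths. By (5) and the martingale property, for almost every $x\in\hat O$, the identity

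$$\sum_jm_j(x)\,Z^{f_j}_t\,\varphi_j(X_t)=0\quad\text{on }[0,\zeta],\quad\mathbb P^0_x\text{-a.s.},\tag{6}$$

holds with $\varphi_j=1$. Itô's formula gives

$$d\big\langle Z^{f_j}\varphi_j(X),\,v\cdot X^{r-1}\big\rangle_t=Z^{f_j}_t\,(D_j\varphi_j)(X_t)\,dt.$$

The integrand is continuous and $\zeta>0$, so (6) remains true when each $\varphi_j$ is replaced by $D_j\varphi_j$. Iterating and setting $t=0$ yields

$$\sum_jm_j(x)\,D_j^k1(x)=0\qquad\text{for all }k\ge0.$$

Since $\sigma\notin E$, the analytic function $\Delta(\sigma,\cdot)$ is nonzero almost everywhere. Hence every $m_j$ vanishes almost everywhere.

The action preserves Lebesgue measure. For a $G$-invariant Borel set $A$, it follows that

$$(\alpha-\beta)(A\cap G_h\hat O)=\sum_j\int_{\hat O}\mathbf 1_A(g_j\cdot x)\,m_j(x)\,dx=0.$$

Almost every configuration has a trivial stabilizer, and so lies in such a ball $O$. Countably many of the invariant sets $G_h\hat O$ therefore cover $\mathbb X$ up to a null set. Splitting $A$ into disjoint invariant pieces along this cover proves the claim. ∎

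### C. Only Symmetries Remain

**Theorem 2.** Let $\Sigma$ be revealing. There is a countable set $E\subset(0,\infty)$ such that, for every $\sigma\notin E$, every $\tau>0$, and all compactly supported $\mu,\nu$,

$$\mu\sim\nu\iff\mu\text{ and }\nu\text{ have the same image in }\mathbb X/G.\tag{7}$$

If $N<\infty$, then (7) holds for all probability measures, and $|E|\le(N-1)(N-2)/2$.

*Proof.* The output law from $x$ is a $G$-invariant Borel function of $x$. This proves the implication from right to left.

Assume $\mu\sim\nu$. We run the system for a short time to obtain absolutely continuous measures. For $0<t<\tau$, set

$$\alpha_t=\mathbb P_\mu(X_t\in\cdot\,,\ A_t),\qquad\beta_t=\mathbb P_\nu(X_t\in\cdot\,,\ A_t),$$

where $A_t$ is the sure event if $N<\infty$. If $N=\infty$, let

$$\varrho(q)=\min\big\{1,\tfrac12\operatorname{dist}(q,G_hq\setminus\{q\})\big\},$$

which is positive, Borel, and $G_h$-invariant, and take

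$$A_t=\{\operatorname{dist}(\pi(Q_s),\pi(Q_0))<\varrho(Q_0)\text{ for all }s\le t\}.$$

On this event, $Q$ stays in a disjoint union of open balls centered on the orbit of $Q_0$. By continuity, it stays in the ball centered at $Q_0$. The configuration marginals of $\alpha_t$ and $\beta_t$ then have bounded support.

In both cases, $A_t$ is determined by $\pi(Q)$ up to time $t$, and its probability tends to one as $t\downarrow0$. By Lemma 4 and the Markov property, $\alpha_t$ and $\beta_t$ satisfy the hypotheses of Lemma 5 with $\tau'=\tau-t$.

Hence $\int\varphi\,d\alpha_t=\int\varphi\,d\beta_t$ for every bounded, continuous, $G$-invariant $\varphi$. Letting $t\downarrow0$ gives $\int\varphi\,d\mu=\int\varphi\,d\nu$. These functions determine probability measures on the metric space $\mathbb X/G$. ∎

The group $G_h$, and hence $N$, is finite in two common cases. If $h$ is polynomial, $G_h$ is a discrete real algebraic set. If $h$ has a nonempty bounded level set, finiteness follows from proper discontinuity.

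**Corollary 1.** Let $\Sigma$ be revealing and $\sigma\notin E$.

1. The classes of indistinguishable states are the $G$-orbits. They are discrete, and states that the nominal system distinguishes remain distinguishable.
2. If $N<\infty$, the following are equivalent: all distinct distributions are distinguishable; all distinct states are distinguishable; $G$ is trivial.
3. If $G_h$ is trivial, then $E$ is empty and all distinct distributions are distinguishable, whatever the drift.

We refer to these items as (i)–(iii).

*Proof.* For (i), apply (7) to Dirac measures and note that $G$ preserves nominal outputs. For (ii), use (7) and the fact that $G$ acts faithfully. In (iii), $N=1$. ∎

## V. Examples

We first settle the motivating example and treat a mechanical one. We then show that Assumption 2 and the two genericity conditions cannot be dropped.

### A. The Duffing Oscillator

The system of [1, Section IV-B] has $r=1$, $d=2$, and

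$$f(x)=(x_2,\ x_1-x_1^3),\qquad h(x)=\tfrac12x_2^2-\tfrac12x_1^2+\tfrac14x_1^4.$$

**Proposition 1.** For every positive definite $\Sigma$ and every $\sigma>0$, we have $\mu\sim\nu$ if, and only if, $\mu$ and $\nu$ agree modulo $x\mapsto-x$. In particular, the class of $x$ is $\{x,-x\}$.

*Proof.* The drift conserves $h$. Itô's formula and Gronwall's lemma, applied to powers of $1+h$, exclude explosion. The Jacobian determinant of $(h,\Gamma_\Sigma(h,h))$ contains $x_1^5x_2$ with coefficient $-6\Sigma_{11}$, so $\Sigma$ is revealing.

An affine symmetry of $h$ fixes the origin, which is the only critical point of value zero. It therefore preserves the homogeneous parts $x_1^4$ and $x_2^2-x_1^2$, and equals $\operatorname{diag}(\pm1,\pm1)$. The two reflections send $f$ to $-f$, whereas $-I$ preserves it. Thus $G=\{\pm I\}$ and $N\le2$, so $E$ is empty. ∎

The curves in [1, Fig. 2] consist of states at which a finite-sample test did not trigger. The following bound explains why whole energy levels are hard to separate at low noise.

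**Proposition 2.** Let $\Sigma=I$ and $h(a)=h(b)$. Fix a sampling grid, a Gaussian kernel $k$, and the measurement noise. The maximum mean discrepancy between the output laws from $a$ and $b$ is $O(\sigma^2)$ as $\sigma\to0$.

*Proof.* We have $dh(X_t)=\sigma\nabla h(X_t)\cdot dW_t+\frac32\sigma^2X_{1,t}^2\,dt$. The Gronwall argument above bounds all moments of $X_t$ uniformly for $\sigma\le1$ and $t\le\tau$. The vector of sampled deviations from $h(a)$ therefore has mean and second moment $O(\sigma^2)$.

The map $y\mapsto\mathbb E\,k(\cdot,y+\epsilon)$ into the kernel's Hilbert space has bounded first and second derivatives. By Taylor's formula, both mean embeddings lie within $O(\sigma^2)$ of its value at $(h(a),\dots,h(a))$. ∎

For such pairs, the sample size prescribed by [1, Corollary 2] thus grows at least like $\sigma^{-4}$.

### B. A Single Range Sensor

Let $r=2$ and $h(q)=|q|^2$, and let $\Sigma$ have distinct eigenvalues. The algebra $\mathcal A_\Sigma$ contains every $q^\top\Sigma^kq$, and hence the square of each coordinate in an eigenbasis. So $\Sigma$ is revealing, and $G_h$ consists of the $2^d$ sign changes. For any analytic force field and all but finitely many intensities, the output law determines the initial position and velocity up to the sign changes that preserve the force field.

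### C. Necessity of the Conditions

*1) Exceptional Intensities:* Take $d=r=1$, $\Sigma=\sigma=1$, and the Beneš drift $f=\tanh$ [11]. Then (5) becomes

$$Z^f_t=e^{-t/2}\frac{\cosh X_t}{\cosh x}=\sum_\pm\frac{1\pm\tanh x}{2}\,e^{\pm(X_t-x)-t/2}.$$

Thus $X-x$ is a Brownian motion with drift $\pm1$, the sign being drawn with probability $(1\pm\tanh x)/2$. In dimension one, the covariance is revealing for every nonconstant sensor.

For $h(q)=\cos2\pi q$, the output law from an integer does not depend on this sign. All integers are therefore indistinguishable, although $G=\{\pm1\}$. The nominal output from an integer $n$ is $1-2\pi^2t^2\tanh^2n+O(t^3)$, which distinguishes $0,1,2,\dots$. Additive Gaussian noise can thus merge infinitely many nominal classes.

For $h(q)=(\cos2\pi q,\sin2\pi q)$, the output determines $X_t-X_0$, whose mean is $t\tanh x$. All states are distinguishable, yet $\delta_0\sim\frac12(\delta_{-1}+\delta_1)$. Distinguishability of states therefore does not always imply that of distributions.

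*2) Exceptional Covariances:* Take $d=16$, $r=1$, $f=0$, and $\Sigma=I$. The real Clifford algebra on eight generators is the algebra of all real $16\times16$ matrices. It is generated by symmetric matrices $P_1,\dots,P_8$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. Following [10], set $h_0=|q|^2$ and $h_i=q^\top P_iq$. Assumption 2 holds. An element of $G_h$ is orthogonal and commutes with every $P_i$, so $G=G_h=\{\pm I\}$.

We have $\Gamma(h_0,h_i)=4h_i$ for $i\ge0$ and $\Gamma(h_i,h_j)=4\delta_{ij}h_0$ for $i,j\ge1$. Each $h_i$ has a constant Laplacian. The generator therefore preserves the polynomials in $h$ of any bounded degree, and all joint output moments are polynomials in $h(X_0)$. These moments determine the law, because quadratic forms of Gaussian vectors have exponential moments.

For every $\sigma$, the classes are thus the level sets of $h:\mathbb R^{16}\to\mathbb R^9$. Through almost every point, they have dimension at least seven. By Theorems 1 and 2, arbitrarily small changes of the noise make all classes finite.

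*3) Invariant Directions:* Take $r=1$, $h(q)=q_1$, and $f(q)=(0,\,2+\tanh q_2)$. For every noise, $G$ is trivial, but the classes are the lines on which $q_1$ is constant.

## VI. Conclusion and Outlook

For analytic systems of the form (1) whose sensor has no invariant direction, generic noise leaves only the indistinguishability caused by rigid symmetries. The classes of states can then be found by determining a discrete group, without solving the dynamics.

Two questions remain open here. The first concerns sensors with invariant directions that the drift couples back into the output, which we treat only through the integrator chain in (1). The second concerns sampling: Lemma 1 gives a sufficient rate for each pair of distributions, and we do not establish one rate for all pairs.

## References

[1] P.-F. Massiani, M. Buisson-Fenet, F. Solowjow, F. Di Meglio, and S. Trimpe, "Data-driven observability analysis for nonlinear stochastic systems," arXiv:2302.11979, 2023.

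[2] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, vol. 145, 2009; arXiv:0708.3412.

[3] J. W. Kim and P. G. Mehta, "Duality for nonlinear filtering I: Observability," arXiv:2208.06586, 2022.

[4] N. D. Powel and K. A. Morgansen, "Empirical observability Gramian for stochastic observability of nonlinear systems," arXiv:2006.07451, 2020.

[5] M. Joannides and F. LeGland, "Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation," in *Proc. IEEE Conf. Decision and Control*, 1997.

[6] M. Yor, "Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$," in *Séminaire de Probabilités XIII*, 1979.

[7] D. Crisan and M. Clark, "The identification of diffusions from imperfect observations," arXiv:2410.17737, 2024.

[8] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

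[9] R. Mendes and M. Radeschi, "Laplacian algebras, manifold submetries, and the inverse invariant theory problem," *Geom. Funct. Anal.*, vol. 30, 2020.

[10] M. Radeschi, "Clifford algebras and new singular Riemannian foliations in spheres," *Geom. Funct. Anal.*, vol. 24, 2014.

[11] V. E. Beneš, "Exact finite-dimensional filters for certain diffusions with nonlinear drift," *Stochastics*, vol. 5, 1981.
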